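\documentclass[11pt,fleqn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]

\newcommand{\bl}{{\tilde\lambda}}
\newcommand{\lT}{{\lambda_{\rm T}}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\rd}{{\rm d}}
\newcommand{\re}{{\rm e}}

\title{A short derivation of the variance derivatives of spherically
truncated Gaussian integrals in Tallis' limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the formula of Palombi and Toti for the
derivatives of all orders of Gaussian moment integrals over a ball, taken with
respect to the variances at a point where these coincide. We obtain it from the
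equality of two mixed partial derivatives, which trades each variance derivative
for a derivative in the square radius and leaves a calculation in one variable.
We then recover the unique solvability, at every order, of the perturbative
equations for the reconstruction of a normal covariance matrix.
\end{abstract}

\section{Introduction}

The probability that a normal vector falls in a ball is a classical object,
studied through series expansions by Gurland and Ruben,
refs.~\cite{gurland,ruben}. Moments under elliptical and radial truncation were
calculated by Tallis in ref.~\cite{tallis}. The inverse problem was taken up in
ref.~\cite{ptf}: a vector $X\sim\cN_v(0,{\rm diag}(\lambda))$, $v\ge1$, is
conditioned to $\cB_v(\rho)=\{x\in\mathbb{R}^v:|x|^2\le\rho\}$, and the variances
$\lambda_1,\ldots,\lambda_v>0$ are to be recovered from the conditional ones,
\begin{equation}
\mu_k=\lambda_k\,\frac{\alpha_k(\rho;\lambda)}{\alpha(\rho;\lambda)}\,,
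\qquad k=1,\ldots,v\,.
\label{eq:mu}
\end{equation}
Here, for $n\ge0$ and $1\le i_1,\ldots,i_n\le v$,
\begin{equation}
\alpha_{i_1\ldots i_n}(\rho;\lambda)=\int_{\cB_v(\rho)}\rd^vx\
\frac{x_{i_1}^2}{\lambda_{i_1}}\cdots\frac{x_{i_n}^2}{\lambda_{i_n}}\,
\prod_{j=1}^v\frac{\re^{-x_j^2/(2\lambda_j)}}{(2\pi\lambda_j)^{1/2}}\,.
\label{eq:alpha}
\end{equation}

In ref.~\cite{pt}, Palombi and Toti solve eqs.~(\ref{eq:mu}) by expanding around
a point $\lT=\{\bl,\ldots,\bl\}$, which they call \emph{Tallis' limit}. Their
main theorem, on which every order of the expansion rests, is Proposition~2.4 of
that paper. It gives all the $\lambda$-derivatives of all the integrals
(\ref{eq:alpha}) at $\lT$ as finite differences of $\chi^2$ distribution
functions. Their proof, the only one we know of, writes powers of
$\partial_k=\partial/\partial\lambda_k$ in terms of powers of
$2\lambda_k\partial_k$ with Stirling numbers of the first kind. One induction
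evaluates the latter powers as nested sums, and another rewrites these with
Stirling numbers of the second kind. Stirling inversion and an iterated
Vandermonde convolution then give the result.

Our aim is to prove the same theorem, stated below as
Proposition~\ref{prop:main}, without any of these steps. We use instead the rule
\begin{equation}
\partial_k\,\alpha_{i_1\ldots i_n}=-\,\partial_\rho\,\alpha_{k\,i_1\ldots i_n}\,.
\label{eq:rule}
\end{equation}
It has one term on each side and constant coefficients, so it can be iterated at
sight. Once only $\rho$-derivatives are left, we may set $\lambda=\lT$
\emph{before} differentiating.

The ingredients have a history. In an equivalent form, eq.~(\ref{eq:rule}) is
known for distribution functions of weighted sums of gamma variables, where it is
obtained by taking and inverting a Laplace transform, see ref.~\cite{sb} and
App.~A.1 of ref.~\cite{rs}. We avoid transforms by comparing the mixed
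derivatives of an expected positive part, a device we recall from the sensitivity
analysis of probabilities and quantiles, see ref.~\cite{hong}. Shift operators on
the degrees of freedom of $\chi^2$ distributions are also classical, see
{\it e.g.} ref.~\cite{james}. What we add is the observation that together they
make the combinatorics of ref.~\cite{pt} unnecessary. No result of the cited
papers is assumed in what follows.

The material is arranged as follows. Sect.~2 contains the whole proof of the
theorem. In sect.~3 we apply it to the perturbative equations. Sect.~4 closes
with a few remarks.

\section{Gaussian integrals and their derivatives in Tallis' limit}

We first fix the notation. We let $\cI=(i_1,\ldots,i_n)$ and
$\cK=(k_1,\ldots,k_m)$ be lists of indices from $\{1,\ldots,v\}$, possibly empty
and with repetitions allowed. We write $\cK\cI$ for their concatenation and
$\partial_\cK=\partial_{k_1}\cdots\partial_{k_m}$. For $d\ge1$, the $\chi^2$
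density and distribution function are
\begin{equation}
f_d(t)=\frac{t^{d/2-1}\re^{-t/2}}{2^{d/2}\,\Gamma(d/2)}\,,\qquad
F_d(t)=\int_0^t f_d(u)\,\rd u\,.
\end{equation}
With $z\sim\cN_v(0,{\rm Id})$, and $n_j$ the multiplicity of $j$ in $\cI$, we put
\begin{equation}
Q=\sum_{j=1}^v\lambda_jz_j^2\,,\qquad w_\cI=z_{i_1}^2\cdots z_{i_n}^2\,,\qquad
\Delta_\cI=\E[w_\cI]=\prod_{j=1}^v(2n_j-1)!!\,,
\end{equation}
where $(-1)!!=1$. The substitution $x=\sqrt\rho\,y$ turns eq.~(\ref{eq:alpha})
into the integral of a smooth function of $(\rho,\lambda,y)$ over the fixed unit
ball, so $\alpha_\cI$ is smooth in $(\rho,\lambda)\in(0,\infty)^{v+1}$. The
substitution $x_j=\sqrt{\lambda_j}\,z_j$ gives
\begin{equation}
\alpha_\cI(\rho;\lambda)=\E\bigl[w_\cI\,\I_{\{Q\le\rho\}}\bigr]\,.
\label{eq:expect}
\end{equation}

We start with the integrals themselves. Their value at $\lT$ goes back to
ref.~\cite{tallis}, and we obtain it by the usual argument, as does
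ref.~\cite{pt}.

\begin{prop}\label{prop:tallis}
For every list $\cI$ of length $n\ge0$, we have
$\alpha_\cI(\rho;\lT)=\Delta_\cI\,F_{v+2n}(\rho/\bl)$.
\end{prop}
\begin{proof}
At $\lT$ the constraint in eq.~(\ref{eq:expect}) is $|z|^2\le\rho/\bl$. Since
$w_\cI$ is homogeneous of degree $2n$, polar coordinates with $u=|z|^2$ show that
$\alpha_\cI(\rho;\lT)$ is a constant multiple of
$\int_0^{\rho/\bl}u^{v/2+n-1}\re^{-u/2}\,\rd u$, hence of $F_{v+2n}(\rho/\bl)$.
Letting $\rho\to\infty$ identifies the latter multiple as $\E[w_\cI]$.
\end{proof}

Next comes the rule announced in sect.~1, which holds for arbitrary variances.

\begin{prop}\label{prop:rule}
For every list $\cI$ and every list $\cK$ of length $m\ge0$, we have
\begin{equation}
\partial_\cK\,\alpha_\cI(\rho;\lambda)
=(-\partial_\rho)^m\,\alpha_{\cK\cI}(\rho;\lambda)\,.
\label{eq:iterated}
\end{equation}
\end{prop}
\begin{proof}
Let $G(\rho;\lambda)=\E[w_\cI\max\{\rho-Q,0\}]$. The integrand is differentiable
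outside the null event $\{Q=\rho\}$, and its difference quotients in $\rho$ and
$\lambda_k$ are bounded in modulus by the integrable variables $w_\cI$ and
$z_k^2w_\cI$. By dominated convergence and eq.~(\ref{eq:expect}),
\begin{equation}
\partial_\rho G=\alpha_\cI\,,\qquad \partial_kG=-\alpha_{k\cI}\,,
\qquad k=1,\ldots,v\,.
\end{equation}
These functions are smooth, so $\partial_k\partial_\rho G=\partial_\rho\partial_kG$.
This is eq.~(\ref{eq:rule}). Applying it $m$ times gives eq.~(\ref{eq:iterated}).
\end{proof}

Only a function of one variable remains to be differentiated, and we reach the
main result.

\begin{prop}[Palombi and Toti]\label{prop:main}
For all $v\ge1$, $\rho,\bl>0$, $m,n\ge0$ and all lists $\cK$, $\cI$ of lengths
$m$, $n$, we have
\begin{equation}
\boxed{\ \partial_\cK\,\alpha_\cI(\rho;\lT)=\frac{\Delta_{\cK\cI}}{(2\bl)^m}
\sum_{j=0}^m(-1)^{m-j}\binom{m}{j}F_{v+2(n+j)}\Bigl(\frac{\rho}{\bl}\Bigr)\,.\ }
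\label{eq:main}
\end{equation}
\end{prop}
\begin{proof}
By Propositions~\ref{prop:rule} and \ref{prop:tallis},
\begin{equation}
\partial_\cK\,\alpha_\cI(\rho;\lT)
=\Delta_{\cK\cI}\,(-\partial_\rho)^m\bigl[F_{v+2n+2m}(\rho/\bl)\bigr]\,.
\label{eq:onevar}
\end{equation}
Direct differentiation gives $-2f_{d+2}'=f_{d+2}-f_d$. As $f_{d+2}(0)=0$,
integration from $0$ yields
\begin{equation}
-2F_{d+2}'=F_{d+2}-F_d=(S-1)F_d\,,\qquad d\ge1\,,
\label{eq:shift}
\end{equation}
where $S$ is the shift $d\mapsto d+2$. Since $S$ commutes with differentiation,
it follows that $(-2)^mF_{d+2m}^{(m)}=(S-1)^mF_d$. Inserting this into
eq.~(\ref{eq:onevar}) with $d=v+2n$ and expanding $(S-1)^m$ by the binomial
theorem, we obtain eq.~(\ref{eq:main}).
\end{proof}

\section{Solvability of the perturbative equations}

The proof of the theorem is complete. We now recall how it is used in sect.~3.1
of ref.~\cite{pt}, and include a proof of the one inequality that is quoted there
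from the literature. Throughout this section the argument of $F_d$ and $f_d$ is
$t=\rho/\bl$.

We insert the formal series $\lambda=\lT+\sum_{p\ge1}\epsilon^p\lambda^{(p)}$ and
$\mu=\mu^{(0)}+\sum_{p\ge1}\epsilon^p\mu^{(p)}$, with
$\mu_k^{(0)}=\bl F_{v+2}/F_v$, into eqs.~(\ref{eq:mu}). By Taylor's formula, the
terms of order $\epsilon^p$ give
\begin{equation}
\cJ\lambda^{(p)}=\mu^{(p)}-P^{(p)}\bigl(\lambda^{(1)},\ldots,\lambda^{(p-1)}\bigr)\,.
\label{eq:orderp}
\end{equation}
Here $\cJ_{kj}=\partial_j(\lambda_k\alpha_k/\alpha)$ at $\lT$, and $P^{(p)}$ is a
vector of polynomials whose coefficients follow from eq.~(\ref{eq:main}) and the
quotient rule.

\begin{prop}
Eqs.~(\ref{eq:orderp}) determine $\lambda^{(1)},\lambda^{(2)},\ldots$ uniquely.
More precisely, we have
\begin{equation}
\cJ_{kj}=\frac12\left[(1+2\delta_{kj})\frac{F_{v+4}}{F_v}
-\frac{F_{v+2}^2}{F_v^2}\right],\qquad
\det\cJ>\frac{2}{v+4}\left(\frac{F_{v+4}}{F_v}\right)^{v-1}
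\frac{F_{v+2}^2}{F_v^2}\,.
\label{eq:jac}
\end{equation}
\end{prop}
\begin{proof}
Eq.~(\ref{eq:main}) with $m,n\le1$ and $\Delta_{jk}=1+2\delta_{kj}$ gives
\begin{equation}
\cJ_{kj}=\delta_{kj}\frac{F_{v+2}}{F_v}
+(1+2\delta_{kj})\frac{F_{v+4}-F_{v+2}}{2F_v}
-\frac{F_{v+2}\,(F_{v+2}-F_v)}{2F_v^2}\,,
\end{equation}
which simplifies to the first formula. Thus $\cJ$ has eigenvalue $F_{v+4}/F_v$ on
the vectors of zero sum, while on $(1,\ldots,1)$ it has eigenvalue
\begin{equation}
\kappa=\frac{F_{v+2}^2}{2F_v^2}
\left[(v+2)\frac{F_vF_{v+4}}{F_{v+2}^2}-v\right].
\end{equation}
Since $F_d\le(t/2)^{d/2}/\Gamma(d/2+1)\to0$ as $d\to\infty$,
eq.~(\ref{eq:shift}) telescopes to $F_d=2\sum_{r\ge1}f_{d+2r}$. Moreover,
$f_{d+2}=(t/d)f_d$ implies $f_df_{d+4}=\frac{d}{d+2}f_{d+2}^2$. The
Cauchy--Schwarz inequality now yields
\begin{equation}
\sqrt{F_vF_{v+4}}\ \ge\ 2\sum_{r\ge1}\sqrt{\frac{v+2r}{v+2r+2}}\;f_{v+2r+2}
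\ >\ \sqrt{\frac{v+2}{v+4}}\;F_{v+2}\,.
\label{eq:merkle}
\end{equation}
As $(v+2)^2-v(v+4)=4$, we conclude that $\kappa>\frac{2}{v+4}F_{v+2}^2/F_v^2$.
This proves the bound on $\det\cJ$. In particular, $\cJ$ is invertible.
\end{proof}

The inequality in eq.~(\ref{eq:merkle}) is credited to Merkle in ref.~\cite{pt}.
Proving such inequalities term by term is standard, see ref.~\cite{ks} for
related log-convexity results.

\section{Conclusions}

We have proved the derivative formula of Palombi and Toti in every dimension, to
every order and for every choice of indices, using polar coordinates, the
symmetry of second derivatives and the $\chi^2$ recurrence. The proof also
accounts for the shape of the formula. Derivative indices and moment indices
merge into the single coefficient $\Delta_{\cK\cI}$ because
$\partial_kQ=z_k^2$. The alternating binomial sum is an $m^{\rm th}$ derivative
of a single $\chi^2$ distribution function. We have not revisited the tables of
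perturbative coefficients, the simulations or the appendices of ref.~\cite{pt}.

\end{document}
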